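# From dynamics to statics: how fast can learning relax into a spurious minimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider batch learning in a perceptron with Gaussian inputs and a smooth cost, taking the number of weights to infinity before the learning time. Suppose that gradient descent relaxes to a local minimum with no band gap, and that the excess energy decays as $o(t^{-2})$. We prove that the steady state solves the static cavity equations and is the global minimum among weights of the same norm and teacher overlap. Neither a gap in the Hessian spectrum nor a decay of the Green's function is assumed. From Gaussian initial weights, a decay $o(t^{-7/2})$ already forces the steady state to be a local minimum. For a convex cost, random examples and a fixed weight norm, such a learning curve therefore always ends at the ground state. When a band gap is allowed, we construct a spurious minimum that other iterative algorithms approach faster than any power law.

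## 1. Introduction

Learning in large networks has two mean-field descriptions. The dynamical one follows the weights for a finite time, and the static one describes the minimum of the energy. Wong, Li and Luo [1] connected the two for the perceptron. They argued that at a steady state the history of an example collapses into a single susceptibility, so that its activation becomes a function of a Gaussian cavity activation. They also identified two signs of a rough landscape: the failure of a stability condition, and a band gap in the activation distribution [1,2].

This argument presupposes that the system forgets its history, which it need not do in a rough landscape. What one monitors in practice is the learning curve. We ask whether its tail can certify that learning has reached the static solution.

Much is now known on either side of this question. Celentano, Cheng and Montanari [3] proved the dynamical equations at finite times. They identified some of the fixed points with the replica-symmetric solutions, and left open when these govern long times. The static formula has been proved under the stability condition, by matching Gordon's bound with a message-passing algorithm [4]. For sufficiently many examples, the Kac-Rice method excludes spurious minima under conditions on the cost [5]. In the rough regime, the energies attained by specially designed algorithms have been computed [6].

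The closest earlier result is that of Huang and Sellke [7]. They proved that Langevin dynamics in a spherical spin glass without a field does not find minima whose Hessian has a spectral gap. This leaves open the marginal minima, where glassy dynamics is believed to end, and it gives no rate. Slow relaxation towards such minima is known from asymptotic ansätze and from numerical solutions of particular models [8,9].

Here we prove a bound on the rate which covers marginal minima. Its exponent depends neither on the cost, provided that it is smooth, nor on the size of the training set. In the absence of a band gap, a local minimum that is not optimal for its norm and teacher overlap cannot be approached with excess energy $o(t^{-2})$. The proof has two parts.

(a) *The depth of a steady state.* We grade the limiting weight vector by the number of sweeps through the training set needed to produce each of its components. Any deviation from the static equations must be sustained from greater and greater depth. A state that is reached quickly has too little weight there to sustain it. The underlying representation is a form of state evolution [10], and related operator and tree formalisms appear in [11].

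(b) *The counting of trajectories.* Trajectories that settle quickly on a saddle are described by so few bits that their initial conditions have negligible probability. We separate them using the logarithmic convexity of Agmon and Nirenberg [12].

Section 2 sets up the model and Section 3 its limit. Section 4 treats local minima, Section 5 treats saddles, and Section 6 shows that the band gap cannot be ignored. Section 7 concludes. The appendices contain the passage to the limit and the two main estimates.

## 2. Formulation

The perceptron has weights $J\in\mathbb R^N$ and is trained on $p=\alpha N$ examples. The inputs $\xi^\mu$ are independent standard Gaussian vectors, and the activations are $x_\mu=J\cdot\xi^\mu$.

For teacher-generated examples, $B$ is a unit vector, and the output $S_\mu$ is obtained by a fixed rule from $y_\mu=B\cdot\xi^\mu$ and independent noise. For random examples, the $S_\mu$ are i.i.d. and independent of the inputs, and we put $B=0$. In both cases $S_\mu$ has finite variance. We write $C=J\cdot J$ and $R=J\cdot B$.

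The cost of an example is $-g(x,S)$. Primes denote derivatives in $x$, and the argument $S$ is suppressed. We assume throughout that:

- $g$ and its first four derivatives are continuous in $(x,S)$, and $|g|\le K(1+x^2+S^2)$;
- $g'$ is Lipschitz in $(x,S)$;
- $g''$, $g'''$ and $g''''$ are bounded.

The letter $K$ denotes constants that may change from line to line.

Learning is gradient descent at zero temperature,
$$\frac{dJ}{dt}=\Phi(J)\equiv\frac1N\sum_\mu g'(x_\mu)\,\xi^\mu-\lambda J. \tag{1}$$
The initial weights are independent Gaussians of mean 0 and variance $C_0/N>0$, independent of the examples. We treat two versions.

- With *constant weight decay*, $\lambda$ is fixed and $E=-\sum_\mu g(x_\mu)+N\lambda C/2$.
- With *constant norm*, $\lambda=\sum_\mu g'(x_\mu)x_\mu/NC$ and $E=-\sum_\mu g(x_\mu)$.

The learning curve is $e(t)=\lim_{N\to\infty}E(J(t))/N$.

Angular brackets denote averages over examples, and vectors indexed by the examples carry the norm $\|f\|^2=\langle f^2\rangle$. Let $\Xi$ be the $p\times N$ input matrix, with adjoint $\Xi^*=\Xi^T/p$. With probability tending to one, $\|\Xi\|$ and $\|S\|$ are bounded, and we work on this event. Then $\Phi$ has a Lipschitz constant $L$ independent of $N$. In the constant-norm version we first cut $\Phi$ off far from the sphere $C=C_0$, which leaves the trajectory unchanged.

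## 3. The cavity method at infinite size

We construct a Hilbert space $\mathcal W$ of weight vectors and a space $\mathcal X$ of square-integrable random variables. The latter describes a typical example, and $\langle\cdot\rangle$ now denotes expectation. The two spaces are linked by isometries $Z:\mathcal W\to\mathcal X$ and $U:\mathcal X\to\mathcal W$.

Start with $\mathcal W_0=\operatorname{span}B$ and $ZB=y$, where $(y,S)$ has the law of one example. Let $\iota$ be a new unit vector, representing the direction of $J(0)$. For $k\ge0$ put
$$\mathcal F_k=\sigma(S,Z\mathcal W_k),\qquad \mathcal X_k=L^2(\mathcal F_k),\qquad \mathcal W_{k+1}=\operatorname{span}(B,\iota)\oplus U\mathcal X_k. \tag{2}$$
Here $U\mathcal X_k$ is an isometric copy of $\mathcal X_k$ that extends the previous copy. The map $Z$ sends an orthonormal basis of $\mathcal W_{k+1}\ominus\mathcal W_k$ to new independent standard Gaussians. The spaces $\mathcal W$ and $\mathcal X$ are the closures of the unions. The input matrix is represented by
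$$A=Z+\alpha^{-1/2}U^*,\qquad A^*=Z^*+\alpha^{-1/2}U. \tag{3}$$

By an *iterative algorithm* we mean a finite sequence of the following operations, starting from $B$, $J(0)$ and $S$:

- multiplication by $\Xi$ or $\Xi^*$;
- linear combinations, with coefficients continuous in earlier inner products;
- Lipschitz functions applied example by example.

**Proposition.** Perform the same operations with $A$ in place of $\Xi$ and $\sqrt{C_0}\,\iota$ in place of $J(0)$. As $N\to\infty$, the inner products of weight vectors, and the joint empirical laws of example vectors with their second moments, converge in probability to those of this model. The same holds for Eq. (1) at any finite set of times, the limit being
$$\frac{dw}{dt}=\alpha A^*g'(Aw)-\lambda w. \tag{4}$$

The proof is in Appendix A. In the language of [1], the activation $x=Aw$ is the sum of the Gaussian cavity activation $h=Zw$ and the reaction term $m=\alpha^{-1/2}U^*w$.

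In either space, let $P_k$ be the projection on level $k$, and let $Q_k=1-P_k$. On $\mathcal X$, $P_k$ is the conditional expectation given $\mathcal F_k$. By construction $Q_kZ=ZQ_k$ and $Q_{k+1}U=UQ_k$. The weight beyond depth $k$ is
$$\rho_k=\|Q_kw\|^2 .$$
Thus $\rho_0=C-R^2$ and $\rho_{k+1}=\alpha\|Q_km\|^2$. Also, $Q_kh$ is a Gaussian of variance $\rho_k$, independent of $\mathcal F_k$.

A *steady state* is a vector $w\in\mathcal W$ with $\lambda w=\alpha A^*g'(Aw)$ for some real $\lambda$. One sweep, meaning a multiplication by $A$ followed by one by $A^*$, raises the depth by at most one. Hence $\rho_{k+1}$ is at most the squared distance from $w$ to the output of any algorithm with $k$ sweeps.

The learning curve controls these depths. Suppose $e(t)-e(\infty)=o(t^{-a})$ with $a>1$. Since $de/dt=-\|dw/dt\|^2$, the length of the path between $t$ and $2t$ is at most $[t(e(t)-e(\infty))]^{1/2}$. Summing over dyadic intervals,
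$$\ell(t)\equiv\int_t^\infty\Big\|\frac{dw}{dt'}\Big\|\,dt'=o\big(t^{(1-a)/2}\big). \tag{5}$$
So $w(t)$ converges to a steady state. The $n$-th Picard iterate of Eq. (4) lies in $\mathcal W_{n+1}$ and is within $K(Lt)^n/n!$ of $w(t)$. Taking $t=n/6L$, we find that the steady state obeys
$$\sqrt{\rho_{n+1}}\le\ell(n/6L)+K2^{-n},\qquad\text{hence}\qquad \rho_k=o(k^{1-a}). \tag{6}$$

## 4. Steady-state behavior

The Hessian is $\lambda-N^{-1}\sum_\mu g''(x_\mu)\xi^\mu\xi^{\mu T}$. Its limiting spectrum $\nu$ is the Marchenko-Pastur law determined by the distribution of $g''(x)$ (see [13] and Appendix A). For nonreal $z$, the transform $\gamma(z)=\int d\nu(s)/(s+z)$ satisfies
$$\frac1{\gamma(z)}=\lambda+z-\alpha\Big\langle\frac{g''}{1-\gamma(z)g''}\Big\rangle. \tag{7}$$

We call a steady state a *local minimum* if $\nu$ is supported in $[0,\infty)$. The support may reach zero. The local susceptibility is then $\gamma=\int d\nu(s)/s$. We say that there is *no band gap* if
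$$\gamma<\infty\qquad\text{and}\qquad\inf_{x,S}\,\big(1-\gamma g''(x,S)\big)>0. \tag{8}$$
This says that the cavity relation $h=x-\gamma g'(x)$ has a Lipschitz inverse $x(h)$. The onset of a gap is therefore counted as a gap. For a convex cost the second condition follows from the first.

Assume (8) and put $F(h)=x(h)-h$. Its first three derivatives are bounded. At the actual activations we have $F'=\gamma g''/(1-\gamma g'')$, and we define
$$\chi=-\langle F'\rangle,\qquad \Lambda=\alpha\langle F'^2\rangle .$$
These are the nonlocal susceptibility and the stability parameter of [1].

By (8), Eq. (7) extends to real $z\ge0$. Differentiating at $z>0$ gives $(1-\Lambda(z))\int d\nu/(s+z)^2=\gamma(z)^2$, where $\Lambda(z)$ is $\Lambda$ computed with $\gamma(z)$. Letting $z\to0$, we obtain
$$\lambda\gamma=1-\alpha\chi,\qquad \Lambda\le1. \tag{9}$$

These relations hold at every local minimum without a band gap. It does not follow from them that $x=x(h)$. The failure of this last equation is measured by the *memory*
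$$\psi=x-h-\gamma g'(x),\qquad\text{for which}\qquad\gamma g'(x)=F(h+\psi).$$

**Theorem 1.** Let $w$ be a steady state which is a local minimum with no band gap, and suppose that $\rho_k=o(1/k)$. By Eq. (6), the last condition holds for the limit of gradient descent whenever $e(t)-e(\infty)=o(t^{-2})$. Then:

(a) The memory vanishes and the static cavity equations hold. That is, $x=x(h)$, where given $(y,S)$ the variable $h$ is Gaussian with mean $Ry$ and variance $C-R^2$, and
$$C-R^2=\alpha\langle(x-h)^2\rangle,\qquad \lambda R=\alpha\langle g'y\rangle,\qquad\lambda\gamma=1-\alpha\chi. \tag{10}$$

(b) The state is a global minimum for its values of $C$ and $R$. For every $\delta>0$, with probability tending to one, no $J$ with these values has an energy per weight lower by $\delta$.

(c) If $C>R^2$, the stability condition $\Lambda<1$ holds strictly.

*Proof of (a).* Write $w=RB+c_0\iota+\sqrt\alpha\,Um$, and define
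$$u=c_0\iota+\sqrt\alpha\,U\psi,\qquad b_k=\|Q_ku\|.$$
Then $b_0=\|u\|$ and $b_{k+1}=\sqrt\alpha\,\|Q_k\psi\|$.

Multiply the steady-state equation by $\gamma$, and use Eqs. (3) and (9) together with $Z^*h=w$. This gives
$$RB+u=\alpha Z^*\big[F(h+\psi)+\chi h\big]. \tag{11}$$
If $\psi=0$, the right side has no component orthogonal to $B$, by Gaussian integration by parts. Memory can therefore be sustained only by memory, and the factor $U$ in $u$ shifts it by one level.

Appendix B makes this quantitative. For all $k\ge0$,
$$b_k\le\Big(\frac{1+\Lambda}2+K\rho_k\Big)b_{k+1},\qquad b_{k+1}\le K\sqrt{\rho_k}, \tag{12}$$
with $K$ independent of $k$. Since $\Lambda\le1$, iteration yields
$$\|u\|\le K\sqrt{\rho_n}\,\exp\Big(K\sum_{k\le n}\rho_k\Big). \tag{13}$$
When $\rho_k=o(1/k)$ the exponential is $n^{o(1)}$, so the right side tends to zero.

Hence $c_0=0$ and $\psi=0$. The first equation in (10) is now $\|w\|^2=R^2+\alpha\|m\|^2$. The second is the component of the steady-state equation along $B$.

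*Proof of (b).* This step is the Gordon bound used in [4]. We need it in the following form [14]. If $G$ is a $p\times n$ standard Gaussian matrix and $T\subset\mathbb R^p$ is compact, then
$$\Pr(Gv\in T\text{ for some unit }v)\le2\Pr\big(\operatorname{dist}(z,T)\le|z'|\big),$$
where $z\in\mathbb R^p$ and $z'\in\mathbb R^n$ are independent standard Gaussian vectors and the norms are Euclidean.

Let $q=C-R^2$. The case $q=0$ is trivial. Otherwise define
$$M(h)=\min_x\big[-g(x)+(x-h)^2/2\gamma\big].$$
By (8) the minimizer is $x(h)$. So by Eq. (10) the cost per weight of $w$ is $\alpha\langle M(h)\rangle-q/2\gamma$.

Condition on the $y_\mu$ and $S_\mu$. The activations of any competitor have the form $Ry+\sqrt q\,Gv$, and their norm is bounded. Apply the inequality to the bounded set of activation vectors whose cost per weight is lower by at least $\delta$. On the event on its right side, this set contains an $x$ with $\sum_\mu(x_\mu-h_\mu)^2\le q|z'|^2$, where $h_\mu=Ry_\mu+\sqrt q\,z_\mu$. But for any such $x$,
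$$-\frac1N\sum_\mu g(x_\mu)\ge\frac1N\sum_\mu M(h_\mu)-\frac{q|z'|^2}{2\gamma N}\longrightarrow\alpha\langle M(h)\rangle-\frac q{2\gamma}.$$
The event therefore has vanishing probability.

*Proof of (c).* We now have $m=F(h)$. Project $Q_kF(h)$ on $Q_kh$, conditionally on $\mathcal F_k$. This gives
$$\rho_{k+1}\ge\alpha\rho_k\|P_kF'(h)\|^2\ge\rho_k(\Lambda-K\rho_k).$$
Suppose $\Lambda=1$ and $\rho_0>0$. No $\rho_k$ can vanish, since $\rho_k>0=\rho_{k+1}$ would make $F$ constant in $h$ and give $\Lambda=0$. Then $1/\rho_{k+1}\le1/\rho_k+2K$ for large $k$, which contradicts $\rho_k=o(1/k)$. ∎

The theorem is not restricted to gradient descent. It applies whenever iterative algorithms with $k$ sweeps come within squared distance $o(1/k)$ of such a steady state.

## 5. Saddle points

At fixed $N$, gradient descent almost never converges to a strict saddle [15]. This says nothing about our order of limits, since the escape time could grow with $N$. Fast relaxation nevertheless excludes saddles with a finite fraction of unstable directions.

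**Theorem 2.** For either version of Eq. (1), if $e(t)-e(\infty)=o(t^{-7/2})$, then the steady state is a local minimum.

The proof, in Appendix C, makes no assumption about band gaps. Combining the two theorems gives a statement whose only dynamical hypothesis is the learning curve.

**Corollary.** Let the cost be convex, the examples random and the norm constant. Suppose either that $e(t)-e(\infty)=o(t^{-7/2})$, or that $e(t)-e(\infty)=o(t^{-2})$ and the steady state is a local minimum. Then
$$\min_{J\cdot J=C_0}\frac{E(J)}N\longrightarrow e(\infty)\quad\text{in probability.}$$

*Proof.* The trajectory, rescaled to the sphere, gives the upper bound. In both cases the steady state is a local minimum. If $\gamma<\infty$, convexity gives (8), and Theorem 1(b) applies to the whole sphere.

If $\gamma=\infty$, Eq. (7) still holds for $z>0$, and the average in it has modulus at most $1/\gamma(z)$. Letting $z\to0$ gives $\lambda=0$. The gradient of $E/N$ at $J(t)$ then tends to zero as $N\to\infty$ followed by $t\to\infty$. Convexity of $E$ on $\mathbb R^N$ gives the lower bound. ∎

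The optimization problem in the corollary is not convex, because of the sphere. It includes smooth versions of the perceptron with negative margin, a standard model of glassy landscapes [16]. Whenever gradient descent ends above the ground state of such a model, its learning curve cannot relax exponentially.

## 6. The picture with a band gap

With a band gap, the cavity relation has several branches. An example can then retain its history through its choice of branch, without any help from greater depths. We show that this defeats Theorem 1.

Take random examples and $\alpha<1$. Let the cost equal $\frac12(x+1)^2$ for $x\le-\frac14$ and $\frac12(x-1)^2+1$ for $x\ge\frac14$, with any smooth interpolation in between.

**Theorem 3.** For small $\lambda>0$ there is a steady state $w$ with $\nu$ supported in $[\lambda,\infty)$ and $\rho_k\le Ke^{-c\sqrt k}$ for some $c>0$. Its activations avoid $(-\frac14,\frac14)$, and $-w$ has a strictly lower energy per weight.

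*Proof.* Let $V=ZU$, and let $\Pi=ZZ^*$ be the projection on the Gaussian subspace $Z\mathcal W$. Put $Y=\lambda(\lambda+\alpha AA^*)^{-1}$. By Eq. (3),
$$\alpha AA^*=1+\alpha\Pi+\sqrt\alpha\,(V+V^*),\qquad\|Y\|\le\eta\equiv\lambda/(1-\sqrt\alpha)^2 .$$
We take $\eta\le\frac12$.

If $\Pi f=0$, the vectors $f,Vf,V^2f,\dots$ are orthogonal and span an invariant subspace of $AA^*$. All but the first are Gaussian. Applying this to $f-\Pi f$, we obtain for any $f$
$$Yf=c_ff+\zeta_f+Y\Pi f, \tag{14}$$
where $c_f$ is a number with $|c_f|\le\eta$, and $\zeta_f$ is a centered Gaussian with $\|\zeta_f\|\le2\eta\|f\|$.

By the Neumann series, there are polynomials $Y_n$ in $AA^*$, of degree $O(n+1)$, with $\|Y_n-Y\|\le\eta^22^{-6n}$.

Now assign each example to a well, starting from $\sigma_0=1$. Let $\theta_n=\frac14+2^{-n-2}$ and $x_n=\sigma_n-Y_n\sigma_n$. Obtain $\sigma_{n+1}$ by reversing $\sigma_n$ on the event $D_n=\{\sigma_nx_n<\theta_n\}$, and let $p_n$ be the probability of this event. Chebyshev's inequality gives $p_0\le9\eta^2$.

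For $f=\sigma_{n+1}-\sigma_n$ we have $\|f\|=2\sqrt{p_n}$, while Hölder's inequality gives $\|\Pi f\|\le3p_n^{3/4}$. By Eq. (14),
$$x_{n+1}=x_n+(1-c_f)f-\zeta_f-Y\Pi f+r_n,\qquad\|r_n\|\le2\eta^22^{-6n}.$$
Both on and off $D_n$, we have $\sigma_{n+1}[x_n+(1-c_f)f]\ge\theta_n$. So $D_{n+1}$ requires one of the last three terms to exceed $(\theta_n-\theta_{n+1})/3$ in modulus. Using the fourth moment of $\zeta_f$ and the second moments of the other two terms,
$$p_{n+1}\le K\big(2^{4n}p_n^{3/2}+\eta^42^{-10n}\big),$$
with an absolute constant $K$. For small $\eta$, induction gives $p_n\le9\eta^22^{-8n}$.

Thus $\sigma_n$ converges to a sign $\sigma$, and $x=\sigma-Y\sigma$ satisfies $\sigma x\ge\frac14$. It follows that $g'(x)=Y\sigma$ and $g''(x)=-1$. Hence $w=\lambda^{-1}\alpha A^*Y\sigma$ has $Aw=x$ and is a steady state with spectrum in $[\lambda,\infty)$.

The vector $\lambda^{-1}\alpha A^*Y_n\sigma_n$ has depth $O(n^2)$ and lies within $K2^{-4n}$ of $w$. This gives the bound on $\rho_k$.

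Finally, $\Pr(\sigma=-1)\le\sum_np_n<\frac12$. Most examples therefore sit in the higher well, and reversing $w$ lowers the energy. ∎

Each thresholding step can be replaced by a Lipschitz function, with arbitrarily small error and no extra sweeps. So iterative algorithms with $k$ sweeps come within squared distance $Ke^{-c\sqrt k}$ of this spurious minimum.

## 7. Conclusion

The passage from dynamics to statics in [1] rests on a loss of memory. For a local minimum without a band gap, we have shown that this loss follows from a learning curve that relaxes as $o(t^{-2})$. The same condition certifies that the state is globally optimal for its norm and teacher overlap. A decay $o(t^{-7/2})$ makes the assumption of a local minimum unnecessary.

Two questions remain. First, we do not know whether the exponents $2$ and $7/2$ are optimal. Equation (13) ceases to be useful when $\rho_k$ is a large multiple of $1/k$, and it would be interesting to construct spurious marginal minima of that depth. Second, Theorem 3 uses an algorithm that reassigns examples before they become unstable. Gradient descent has no such foresight, and we have not determined whether it can relax quickly into a state with a band gap.

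## Appendix A. The limit of large networks

We prove the Proposition by the Gaussian conditioning argument of [10]. Keep a list of the weight vectors $w_i$ to which $\Xi$ has been applied, starting with $B$ if it is nonzero. Keep also a list of the example vectors $f_j$ to which $\Xi^*$ has been applied. Both lists are orthonormal in the limit.

The induction hypothesis is that convergence holds so far, and that in the limiting model:

- every example vector so far is a function of $S$ and the $Zw_i$;
- every weight vector so far lies in the span of $B$, $\iota$ and the $Uf_j$.

Linear combinations and Lipschitz functions preserve this hypothesis.

Before multiplying a new vector, subtract its limiting projection on the relevant list. A remainder of limiting norm zero can be dropped, since $\|\Xi\|$ is bounded. For any other remainder $v$ or $f$, conditioning on the past gives
$$\Xi v=\sum_jf_j\,(\Xi^*f_j\cdot v)+|v|\,z+o(1),\qquad \Xi^*f=\sum_iw_i\,\langle f\,\Xi w_i\rangle+\frac{\|f\|}{\sqrt p}\,z'+o(1).$$
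Here $z$ and $z'$ are fresh standard Gaussian vectors, and the errors vanish in norm.

In the limiting model, $Z^*f_j$ lies in the span of the $w_i$, and $U^*w_i$ lies in the span of the $f_j$. The two sums therefore become $\alpha^{-1/2}U^*v$ and $Z^*f$.

The term $|v|z$ is represented by $Zv$, which is independent of the past. The term in $z'$ has limiting norm $\alpha^{-1/2}\|f\|$ and is asymptotically orthogonal to all earlier vectors, exactly as $\alpha^{-1/2}Uf$ is. This gives Eq. (3) and closes the induction. Equation (4) follows because the error of Euler's method is uniform in $N$.

The law (7) is proved in [13] for coefficients $g''_\mu$ independent of the inputs. It also holds uniformly over all bounded coefficients. Indeed, on the event that $\|\Xi\|$ is bounded, the spectral average of a Lipschitz function is $K/N$-Lipschitz in the inputs. Its deviations thus have probability $e^{-cN^2}$, as in [17], whereas a net of the coefficients has only $e^{O(N)}$ points.

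By the Hoffman-Wielandt inequality, moving $J$ by a distance $r$ moves the spectrum by at most $Kr$ in the quadratic Wasserstein distance.

## Appendix B. The propagation of memory

We prove Eq. (12). Fix $k$, and write
$$\rho=\rho_k,\qquad\varphi=Q_k\psi,\qquad a=\|\varphi\|,\qquad H=h+P_k\psi .$$
Then $h+\psi=H+\varphi$. Moreover $H$ is the sum of the $\mathcal F_k$-measurable variable $P_kH$ and the independent Gaussian $Q_kh$ of variance $\rho$.

We have $\|Q_km\|\le\alpha^{-1/2}\sqrt\rho$, and so $\|Q_kx\|\le K\sqrt\rho$. Also $\|Q_kg'(x)\|\le\|g'(x)-g'(P_kx)\|\le K\sqrt\rho$. Hence $a\le K\sqrt\rho$, which is the second inequality in Eq. (12).

If $\Psi$ has two bounded derivatives, then
$$|\langle\Psi(H+\varphi)-\Psi(H)\rangle|\le K(a\sqrt\rho+a^2)\le Ka\sqrt\rho. \tag{B1}$$
To see this, expand to first order in $\varphi$, and replace $\Psi'(H)$ by $\Psi'(P_kH)$, which is orthogonal to $\varphi$.

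By Eq. (11), $b_k$ is $\alpha$ times the supremum of
$$I=\big\langle\zeta\,[F(H+\varphi)+\chi h]\big\rangle$$
over $\zeta=Zv$, where $v$ is a unit vector orthogonal to $\mathcal W_k$. Such a $\zeta$ is a standard Gaussian independent of $\mathcal F_k$, and $c=\langle\zeta h\rangle$ satisfies $|c|\le\sqrt\rho$.

Integration by parts gives $\langle\zeta F(H)\rangle=c\langle F'(H)\rangle$. Since $\chi=-\langle F'(H+\varphi)\rangle$, Eq. (B1) with $\Psi=F'$ yields
$$I\le\big\langle\zeta\,[F(H+\varphi)-F(H)]\big\rangle+Ka\rho. \tag{B2}$$
If $a=0$, this shows that $b_k=0$. We may therefore assume $a>0$.

The variable $\varphi$ may be concentrated on a rare event, so we cannot simply linearize in it. Instead we use a pointwise bound. For every $\tau>0$ and all real $\varphi$,
$$\zeta[F(H+\varphi)-F(H)]-\frac{\varphi^2}{2\tau}\le\frac\tau2\zeta^2F'(H)^2+\frac{\tau^2}2\zeta^3F''(H)F'(H)^2+K\tau^3\zeta^4. \tag{B3}$$
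Indeed, a maximizer of the left side obeys $\varphi=\tau\zeta F'(H+\varphi)$. Thus $|\varphi|\le K\tau|\zeta|$ and $\varphi=\tau\zeta F'(H)+O(\tau^2\zeta^2)$. Taylor's formula, with $\zeta F'\varphi-\varphi^2/2\tau\le\tau\zeta^2F'^2/2$, then gives Eq. (B3).

Two integrations by parts, followed by Eq. (B1) with $\Psi=F'^2$, give
$$\langle\zeta^2F'(H)^2\rangle=\langle F'(H)^2\rangle+c^2\langle(F'^2)''(H)\rangle\le\Lambda/\alpha+K\rho .$$

The function $F''F'^2$ is Lipschitz, and $\zeta^3$ is centered and independent of $P_kH$. Hence
$$|\langle\zeta^3F''(H)F'(H)^2\rangle|\le K\sqrt\rho .$$

Average Eq. (B3) with $\tau=\sqrt\alpha\,a$, and insert the result into Eq. (B2). Using $a\le K\sqrt\rho$, we obtain
$$\alpha I\le\sqrt\alpha\,a\Big(\frac{1+\Lambda}2+K\rho\Big).$$
Since $\sqrt\alpha\,a=b_{k+1}$, this is the first inequality in Eq. (12).

## Appendix C. The counting of trajectories

We prove Theorem 2. Suppose instead that $\nu((-\infty,-4s))>\beta$ for some $s,\beta>0$. We shall fix a large $T$ and then let $N\to\infty$. The constants $K$ depend on neither. Put
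$$t_0=\theta T,\qquad\eta=(\theta'/T)^{1/2},\qquad\epsilon=e^{-sT/2},\qquad r=\ell(t_0)+T^{-2},$$
where $\theta=\min(\frac14,\beta s/16L)$ and the constant $\theta'$ is chosen below. By Eq. (5), $r=o(T^{-5/4})$. Hence $r\le\eta$ for large $T$, and $r^2T/\eta^3\to0$.

Given the examples, call an initial condition *typical* if:

- $|J(t)|\le K$ on $[0,T]$, and in the constant-norm version $|J(0)|^2$ is close to $C_0$;
- the path has length at most $r$ on $[t_0,T]$;
- at every point within $r$ of $J(t_0)$, the Hessian has at least $\beta N$ eigenvalues below $-4s$.

For large $T$, Appendix A shows that the initial condition is typical with probability tending to one. We now show that this probability is exponentially small.

*Labels.* Attach the following data to each typical trajectory.

1. A point $\hat J$ of a fixed $r$-net, lying within $r$ of $J(t_0)$. There are at most $(KT^2)^N$ choices.

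2. The set $\Sigma$ of examples with $\sup_{t_0\le t\le T}|x_\mu(t)-\hat J\cdot\xi^\mu|>\eta$. There are at most $2^p$ choices. The root mean square of these suprema is at most $2r\|\Xi\|$, so $|\Sigma|\le Kr^2N/\eta^2$. Let $\mathcal V$ be the span of $\hat J$ and the inputs in $\Sigma$.

3. The projections of $J$ on $\mathcal V$ at the times $t_0+j\eta\le T$, each to accuracy $\epsilon$. For large $T$ and $N$ we have $(2T/\eta)\dim\mathcal V\le\beta N/4$. So there are at most $(K/\epsilon)^{\beta N/4}$ choices.

4. Let $\hat H$ be the compression to $\mathcal V^\perp$ of the Hessian at $\hat J$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalues below $-4s$. By interlacing, $\dim\mathcal U\ge\beta N/2$. Record the projection of $J(t_0)$ on $\mathcal U^\perp$ to accuracy $\epsilon$. There are at most $(K/\epsilon)^{N-\beta N/2}$ choices.

In all there are at most $(KT^2)^N\epsilon^{-(1-\beta/4)N}$ labels.

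*Trajectories with the same label.* Let $\Delta=J-\tilde J$ be the difference of two such trajectories, and let $d$ be its projection on $\mathcal V^\perp$. Over a time $\eta$, $\Delta$ changes by at most $K\eta|\Delta|$. Item 3 therefore gives
$$|\Delta-d|\le K(\epsilon+\eta|d|)\qquad\text{on }[t_0,T].$$

Subtract the two equations of motion and project on $\mathcal V^\perp$. The examples in $\Sigma$ drop out, because their forces lie in $\mathcal V$. For the other examples, the difference quotient of $g'$ is within $K\eta$ of $g''(\hat J\cdot\xi^\mu)$.

In the constant-norm version there are two further terms, $(\lambda(J)-\lambda(\hat J))\Delta$ and $(\lambda(J)-\lambda(\tilde J))\tilde J$. Both have projections of size at most $Kr|\Delta|$, since $\lambda$ is Lipschitz and $\hat J\in\mathcal V$. Altogether,
$$\frac{d}{dt}\,d=-\hat Hd+f,\qquad|f|\le K(\epsilon+\eta|d|).$$

Suppose that $|d(t_0)|\ge\epsilon/\eta$, and consider the Rayleigh quotient $q=d\cdot\hat Hd/|d|^2$. By item 4, the part of $d(t_0)$ outside $\mathcal U$ has norm at most $2\eta|d(t_0)|$. So $q(t_0)\le-3s$ for large $T$.

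As long as $|d|\ge\epsilon/\eta$, we have $|f|\le K_1\eta|d|$, with $K_1$ independent of $\theta'$. Then
$$\frac{dq}{dt}=\frac{2\,(\hat H-q)d\cdot[f-(\hat H-q)d]}{|d|^2}\le\frac{|f|^2}{2|d|^2}\le\frac{K_1^2\eta^2}2 .$$
Choose $\theta'=2s/K_1^2$. Then $q$ stays below $-2s$, and $\log|d|$ grows at a rate of at least $2s-K_1\eta\ge s$.

The condition $|d|\ge\epsilon/\eta$ thus persists up to time $T$, and gives $|d(T)|\ge e^{sT/4}/\eta$. For large $T$ this contradicts the boundedness of the trajectories. We conclude that $|\Delta(t_0)|\le K\epsilon/\eta$.

*The probability.* Running the flow backwards, the initial conditions with a given label form a set of diameter at most $Ke^{Lt_0}\epsilon/\eta$. A ball of radius $r'$ has probability at most $(Kr')^N$ under the initial law. Summing over labels, the typical initial conditions have probability at most
$$\big[KT^3e^{L\theta T}\epsilon^{\beta/4}\big]^N\le\big[KT^3e^{-\beta sT/16}\big]^N .$$
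For large $T$ this tends to zero with $N$, which is the required contradiction. ∎
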